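# Globally Exact Penalty Functions on Compact Regular Sets: A Prime Power Law for the Number of Objective Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract:** This study asks when a problem with general equality and inequality constraints can be exchanged for a differentiable problem on another set without creating false KKT points. Both feasible sets are compact, are given by smooth constraints and satisfy the Mangasarian-Fromovitz condition. The original set has dimension at least two and the new one is connected. Auxiliary variables are allowed, and each evaluation of the new objective may call the old one at $k$ points. Firstly, such a reformulation is constructed whenever $\gamma$ divides $\operatorname{lcm}(1,\dots,k)\,\chi'$. Here $\gamma$ is the greatest common divisor of the Euler characteristics of the original components and $\chi'$ is the Euler characteristic of the new set. Then this condition is shown to be necessary, even for adaptive calls, if nearly stationary points are required to yield nearly KKT points. For a convex target, or a coercive unconstrained one with bounded stationary set, the least $k$ is the largest prime power dividing $\gamma$. No finite $k$ suffices there when $\gamma=0$.

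**Key words:** General constrained optimization, exact penalty function, KKT point, Euler characteristic, evaluation complexity

## INTRODUCTION

Feasible SQP methods are designed for inequality constraints (Panier and Tits, 1987). Equalities are usually admitted by the device of Mayne and Polak (1976). Each equality is relaxed to an inequality, a multiple of their sum is added to the objective, and the two problems are shown to have the same KKT points. This is the first step of Jian *et al.* (2005) and of Ren *et al.* (2007). It needs independence of the constraint gradients at infeasible points, and that hypothesis fails somewhere whenever the relaxed set is compact. If a sphere is relaxed to a ball, it fails at the centre. The differentiable exact penalties of Fletcher (1970), Glad and Polak (1979) and Di Pillo and Grippo (1989) also need regularity away from the feasible set. It is natural to ask whether some better function would avoid such hypotheses.

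The closest results come from complexity theory. Finding a KKT point on a box is complete for PPAD $\cap$ PLS (Fearnley *et al.*, 2023). Hollender and Zampetakis (2023) showed that finding a stationary point of a bounded function on the plane has no efficient black-box reduction to that problem. Goldberg and Hollender (2019) related the Euler characteristic of spheres and surfaces to the number of sources in a path-following problem, and reduced several sources to one. These works concern polynomial-time reductions and do not determine how many evaluations a reformulation needs.

We determine this number exactly for compact feasible sets satisfying the Mangasarian-Fromovitz condition, the original one having dimension at least two and the new one being connected (Theorems 1 and 2). For example, no penalty that evaluates the objective at one point removes the constraint $\|x\|=1$ in three variables, but one that uses two points does. For $r$ such constraints on separate vectors, exactly $2^r$ points are needed. For a single sphere in four variables, no finite number is enough. Only evaluations of the objective are counted, and the construction is an existence proof.

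The construction uses the forward-backward envelope (Themelis *et al.*, 2018) and the wrinkling theorem of Eliashberg and Mishachev (1997). Its use of unordered tuples is in the spirit of Goldberg and Hollender (2019). The lower bound borrows two ideas from proof complexity: path-following reductions give polynomial identities (Beame *et al.*, 1998; Göös *et al.*, 2022), and Ramsey's theorem can exclude such identities (Beame *et al.*, 1996). Prime power degrees occur for counting principles in Beame and Riis (1998).

## DESCRIPTION OF REFORMULATION

We consider the problem

$$\min\{f(x)\mid x\in R\},\qquad R=\{x\in E^n\mid f_j(x)\le0,\ j\in L_1;\ f_j(x)=0,\ j\in L_2\},\tag{1}$$

where $L_1,L_2$ are finite. The constraints are fixed and the objective varies. Denote $I(x)=\{j\in L_1\mid f_j(x)=0\}$. The following assumptions hold throughout.

**H 1:** The functions $f_j$ are $C^\infty$, and $R$ is nonempty and compact.

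**H 2:** At each $x\in R$ the vectors $\nabla f_j(x)$, $j\in L_2$, are independent. Some $s$ orthogonal to them satisfies $\nabla f_j(x)^Ts<0$ for all $j\in I(x)$.

A set with such a description is called *regular*. Let $R^\circ$ be the part of $R$ where all inequalities are strict. It is a manifold of dimension $d=n-|L_2|$. The normal cone

$$\mathcal N_R(x)=\Big\{\sum_{j\in I(x)\cup L_2}\mu_j\nabla f_j(x)\ \Big|\ \mu_j\ge0,\ j\in I(x)\Big\}$$

has closed graph, and $x\in R$ is a KKT point when $-\nabla f(x)\in\mathcal N_R(x)$. Let $R_i$ be the components of $R$, and put

$$\chi_i=\chi(R_i),\qquad \gamma=\gcd_i\chi_i\ge0,\qquad D_k=\operatorname{lcm}(1,\dots,k).$$

As usual, $0$ divides only $0$.

Let $g$ be a $C^1$ function on a manifold, and let $Z$ be a compact set of critical points isolated from the others. The *index* of $g$ at $Z$ is the Poincaré-Hopf index of $\nabla g$ around $Z$. It is additive in $Z$ and multiplicative for sums of functions of separate variables. It is invariant under homotopies with no zero on the boundary of an isolating neighbourhood. When the whole critical set is compact, its index is unaffected by changing $g$ on a compact set.

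We fix a smooth nondecreasing function $\theta$ that is $0$ near $(-\infty,0]$ and $1$ near $[1,\infty)$.

**Lemma 1:** (1) There is $a\in(0,1)$ such that the projection $\Pi$ onto $R$ is single-valued and continuous within distance $2a$ of $R$. There $\frac12\operatorname{dist}(x,R)^2$ is $C^1$ with gradient $x-\Pi x$. For $x\in R$ and $\|v\|\le2a$, we have $\Pi(x+v)=x$ if and only if $v\in\mathcal N_R(x)$.

(2) The index of $\frac12\operatorname{dist}(\cdot,R)^2$ at $R_i$ is $\chi_i$.

(3) Each $R_i^\circ=R_i\cap R^\circ$ is connected. There is a smooth $\varphi_R\ge0$ whose KKT points form a compact subset of $R^\circ$, and whose restriction to $R_i^\circ$ has total index $\chi_i$.

**Proof:** (1) By H 1 and H 2, $R$ is compact and prox-regular, so this is the result of Poliquin *et al.* (2000). In particular $R$ is a neighbourhood retract and has finitely many components.

(2) The index of $x-\Pi x$ is the fixed point index of the retraction onto $R_i$. This equals its Lefschetz number $\chi_i$.

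(3) A partition of unity gives $\sigma>0$ and a smooth field $s$, tangent to the equality constraints, with $\nabla f_j^Ts<0$ on $R\cap\{f_j\ge-\sigma\}$ for $j\in L_1$. Let $\lambda$ be smooth, zero on $(-\infty,0]$, with $\lambda'>0$ elsewhere. Put $\varphi_R=\sum_{j\in L_1}\lambda(f_j+\sigma)$.

Then $\nabla\varphi_R^Ts<0$ at the points of $R$ where $\varphi_R>0$, so these are not KKT points. The set $R\cap\{\varphi_R\le\lambda(\sigma)/2\}$ is a compact manifold with boundary in $R^\circ$, and the gradient points outward on its boundary. Both $R$ and $R^\circ$ deformation retract onto it along the flow of $s$. The Poincaré-Hopf theorem completes the proof. ∎

For $f\in C^2(E^n)$, let $\|f\|$ be the supremum of $|f|$, $\|\nabla f\|$ and $\|\nabla^2f\|$. Any $C^2$ objective has $\|f\|\le1$ after it is cut off far from $R$ and scaled. The scale plays the role of the penalty parameter. Let $R'$ be a connected regular set in some Euclidean space, possibly a single point.

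**Definition 1:** A *$k$-point reformulation of (1) over $R'$* consists of a set $Y=R'\times[-1,1]^N$, $N\ge1$, and a $C^1$ function $F_f$ near $Y$ for every $f$ with $\|f\|\le1$, subject to two conditions.

(a) For each $y\in Y$, a deterministic procedure independent of $f$ returns $F_f(y)$ and $\nabla F_f(y)$ after calling $f$ at no more than $k$ points. A call returns the whole germ of $f$ at the point, and later points may depend on earlier answers.

(b) For each $f$ and $\varepsilon>0$ there is $\delta>0$ with the following property. If $\operatorname{dist}(-\nabla F_f(y),\mathcal N_Y(y))\le\delta$, then one of the points called at $y$ is within $\varepsilon$ of a KKT point of (1).

In particular, at each KKT point of $F_f$ on $Y$, one of the called points is a KKT point of (1). Our reformulation is assembled from two kinds of pieces.

**Definition 2:** A *block of order $k$* consists of a manifold $W$, functions $G_f\in C^1(W)$ defined for small $\|f\|$, and a continuous assignment $w\mapsto X(w)$ of a nonempty unordered tuple of at most $k$ points of $E^n$. We require:

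- **(B1)** The critical set $Z$ of $G_0$ is compact, and $G_f\to G_0$ in $C^1$ on compact sets as $\|f\|\to0$.
- **(B2)** $G_f(w)$ depends on $f$ only through $f$ and $\nabla f$ at the points of $X(w)$.
- **(B3)** If $w$ is critical for $G_f$, then all points of $X(w)$ are KKT points of (1).

The index of the block is the index of $G_0$ at $Z$.

The *basic block* has $W=\{x\mid\operatorname{dist}(x,R)<a\}$, $X(x)=x$ and

$$G^*_f(x)=f(x)-\tfrac12\|\nabla f(x)\|^2+\tfrac12\operatorname{dist}(x-\nabla f(x),R)^2.\tag{2}$$

For $\|f\|<a$, its gradient is $(I-\nabla^2f(x))\big(x-\Pi(x-\nabla f(x))\big)$. By Lemma 1, its critical points are exactly the KKT points of (1). Its restriction to the tube around $R_i$ is a block of order $1$ and index $\chi_i$.

Three operations preserve the order of blocks.

- Adding $\pm v^2$ in a new variable multiplies the index by $\pm1$.
- A disjoint union, after dimensions are equalized by adding squares, adds the indices.
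- We may embed $W$ in a Euclidean space and pass to a tubular neighbourhood with projection $\pi$, using $G_f(\pi y)+\|y-\pi y\|^2$. This keeps the index.

Thus the indices of blocks of order $k$ form a subgroup of the integers, and $W$ may always be taken to be open in a Euclidean space.

**Definition 3:** Let $m:E^\nu\to[0,1]$ be a nonzero $C^1$ function with compact support in an open ball $S$. A *well with profile $m$* of a function $\varphi$ is a chart $(t,s,u)\in(0,3)\times S\times U$ in which

$$\pm\varphi=A_0(t,s,u)-\rho(u)\Lambda(t)m(s).\tag{3}$$

Here $U$ is an open ball about $0$, possibly of dimension zero. The functions $A_0,\rho,\Lambda$ are smooth and satisfy:

- **(W1)** $A_0(t,s,0)=\sigma t+\text{const}$ with $\sigma\ne0$. Also $\rho(0)=1$, and $\rho$ has compact support in $U$.
- **(W2)** $\nabla_uA_0-\mu\Lambda(t)\nabla\rho(u)\ne0$ for $u\ne0$ and $0\le\mu\le1$.
- **(W3)** $\Lambda\ge0$, $\Lambda=0$ near $t=0$, and $\Lambda'\ne\sigma$ on $[1,3)$.

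Let $\tilde m(t,s)\in[0,1]$ be $C^1$, equal to $m(s)$ near $t=3$, and zero for $s$ outside a compact subset of $S$. Replacing $m$ by $\tilde m$ in (3) changes $\varphi$ only on a compact part of the chart. By (W1) and (W2), each critical point of the new function in the chart has $u=0$, and its $(t,s)$ is critical for

$$\sigma t-\Lambda(t)\tilde m(t,s).\tag{4}$$

Let $\mu^*$ be a smooth function with values in $[0,1]$, having negative derivative on $(-\infty,a^2/8)$ and vanishing elsewhere. Put $m_f=\mu^*\circ G_f^*$, extended by zero outside the tube. For small $\|f\|$ this is $C^1$, and its critical points in $\{m_f>0\}$ are KKT points of (1). We now state the construction, for the case that $\gamma$ divides $D_k\chi(R')$.

**Construction A:**

**Step 1:** Take the basic block, of index $\chi(R)$, and a second block of order $k$ and index $\chi(R')-\chi(R)$ (Lemma 3). Realize both on bounded open subsets of Euclidean spaces.

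**Step 2:** Choose $N$ so that $\dim Y$ is at least $2n$ and exceeds the dimension of each block by at least two. Add positive squares to bring both blocks to dimension $\dim Y$, and place them in disjoint coordinate balls of $Y^\circ$. Add a constant to the second block to make it positive near its critical set.

Use cutoff functions to glue the two functions $G_0$, near their critical sets, to $1+\varphi_Y$ from Lemma 1. Call the result $\varphi$, and let $Z$ be the union of the two critical sets. The cutoffs are chosen so that $\varphi>0$ except on the critical set of the basic block, where $\varphi=0$.

**Step 3:** Change $\varphi$ on a compact subset of $Y^\circ\setminus Z$, keeping it positive there, so that all critical points outside $Z$ lie in finitely many disjoint wells with profile $m_0$ (Lemma 4). Here $\nu=n$ and $S$ contains the closed tube of the basic block.

**Step 4:** Near each block, add $G_f-G_0$ multiplied by a cutoff equal to $1$ near its critical set. The cutoff is supported where $\varphi$ still equals the block function, away from the wells. In each well, replace $m_0$ by

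$$\tilde m(t,s)=m_f(s)+\theta(t-1)\big(m_0(s)-m_f(s)\big).$$

Call the result $\tilde F_f$. Extend it to a neighbourhood of $Y$ by projecting onto the manifold of the equality constraints. Put $F_f=c\tilde F_{f/c}$ for a large constant $c$.

**Remarks:** Let $L_2\neq\varnothing$ and $R_+=\{x\mid f_j(x)\le0,\ j\in L_1\cup L_2\}$. Ren *et al.* (2007) use independence of $\nabla f_j(x)$, $j\in I(x)\cup L_2$, throughout $R_+$. This cannot hold if $R_+$ is compact. Indeed, under that hypothesis the minimum of an equality function $f_{j}$ over $R_+$ would be negative. The KKT conditions at its minimizer would then express $\nabla f_j$ through the other gradients. Taking $R'=R_+$ in Definition 1 asks whether any other penalty can do better.

## GLOBAL EXACTNESS OF REFORMULATION

We first show that Steps 1 and 3 can be carried out.

**Lemma 2:** Let $p$ be a prime. A block of order $k$ and index $J$ gives a block of order $pk$ and index $(J^p\pm J)/p$, for one of the two signs.

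**Proof:** Let $W$ be open in $E^r$, and put $\Xi=\{\xi\in(E^r)^p\mid\sum_i\xi_i=0\}$. For small $\eta>0$, let $\psi(\xi)=\lambda(\|\xi\|)\xi$. Here $\lambda$ is smooth and nondecreasing, vanishes exactly on $[0,2\eta]$, and equals $1$ on $[3\eta,\infty)$.

Let $b$ be a smooth radial function on $\Xi$ that vanishes for $\|\xi\|\ge\eta$ and whose only critical point in $\|\xi\|<\eta$ is a nondegenerate maximum at $0$. Where all the points $y_i=y+\psi(\xi)_i$ lie in $W$, define

$$\tilde G_f(y,\xi)=\sum_{i=1}^pG_f(y_i)+b(\xi).$$

At a critical point of $\tilde G_f$, every $y_i$ is critical for $G_f$. For $\|\xi\|>2\eta$ this holds because $(y,\xi)\mapsto(y_i)_i$ is a local diffeomorphism and $b$ vanishes. For $\|\xi\|\le2\eta$ all $y_i$ equal $y$, and the derivative in $y$ is $p\nabla G_f(y)$. The critical set of $\tilde G_0$ therefore consists of $Z\times\{0\}$ and a compact set $Z'$ in $\{\|\xi\|\ge\eta\}$.

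To find the total index, fix a compact neighbourhood $K$ of $Z$ in $W$, and let $\Omega=\{(y,\xi)\mid y+\xi_i\in K\text{ for all }i\}$. For small $\eta$, the interior of $\Omega$ contains the critical set. Deform $\psi$ linearly to the identity and $b$ to zero.

No critical point appears on $\partial\Omega$ during this deformation. For $\|\xi\|\ge3\eta$ nothing changes. For $\|\xi\|\le3\eta$, all the points $y_i$ are within $O(\eta)$ of one point of $\partial K$, so $\sum_i\nabla G_0(y_i)\ne0$ when $\eta$ is small.

The total index is thus $J^p$. The part $Z\times\{0\}$ has index $(-1)^{\dim\Xi}J$, so $Z'$ has index $J^p\pm J$.

Since $p$ is prime, cyclic permutation of the $\xi_i$ acts freely on $\{\xi\ne0\}$, and it preserves $\tilde G_f$. On the quotient manifold, assign to each point the union of the tuples $X(y_i)$. Then (B1)-(B3) hold. The quotient map is a $p$-fold covering, so the index is divided by $p$. ∎

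**Lemma 3:** If $\gamma$ divides $D_kJ$, then $J$ is the index of a block of order $k$.

**Proof:** The subgroup of indices contains every $\chi_i$, hence $\gamma$. If $\gamma=0$, then $J=0$ and there is nothing to prove.

Let $\gamma>0$, and let $p^\alpha$ and $p^e$ be the largest powers of a prime $p$ dividing $\gamma$ and $D_k$. If $p$ divides $J_0\neq0$, then $(J_0/p)(J_0^{p-1}\pm1)$ contains exactly one factor $p$ fewer than $J_0$. Apply Lemma 2 $\min(\alpha,e)$ times to a block of order $1$ and index $\gamma$. The result has order at most $p^e\le k$, and its index contains exactly $\alpha-\min(\alpha,e)$ factors $p$.

This holds for every $p$. Hence the generator of the subgroup divides $\gamma/\gcd(\gamma,D_k)$, which divides $J$. ∎

We use the following case of the wrinkling theorem (Eliashberg and Mishachev, 1997).

*Let $\varphi$ be a smooth function on a manifold, and suppose that $d\varphi$ agrees outside a compact set with a nowhere vanishing 1-form. Then $\varphi$ can be changed on a compact set, by an arbitrarily small amount in the uniform norm, so that all its critical points lie in finitely many disjoint charts of the following kind. Each chart is a neighbourhood of $\{(z,x)\mid|z|\le1,\ x=0\}$, on which the function is $h(z^3-3z+Q(x))$. Here $Q$ is a nondegenerate quadratic form and $h'\ne0$.*

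**Lemma 4:** Let $m$ and $S$ be as in Definition 3, with $\nu\ge1$. Let $M$ be a connected manifold without boundary, with $\dim M\ge2\nu$. Suppose $\varphi\in C^1(M)$ has a compact critical set of index zero. Then $\varphi$ can be changed on a compact set, by an arbitrarily small uniform amount, so that all its critical points lie in finitely many disjoint wells with profile $m$. In these wells $\Lambda$ is constant on $[1,3)$. If $\varphi$ and $m$ are smooth, so is the new function.

**Proof:** (1) *Reduction to one chart.* A $C^1$-small change makes $\varphi$ smooth on a relatively compact connected open set containing its critical set. The index is zero, so Hopf's theorem changes $d\varphi$ on a compact part of this set into a form without zeros. We apply the wrinkling theorem and treat each chart separately.

Put $w_0(z)=z^3-3z$ and write $h(w_0+Q)=h(w_0)+Q\,H(z,x)$, where $H$ is smooth and nonzero. Use $|H|^{1/2}x$ as a new coordinate. The resulting quadratic form has at least $2\nu-1$ variables, so at least $\nu$ of its squares have the same sign. After changing the signs of $\varphi$ and $z$ if necessary, we have

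$$\varphi=w(z)+\|s\|^2+Q_1(u),\qquad s\in E^\nu,$$

for $z$ in a closed interval and $(s,u)$ small. Here $Q_1$ is nondegenerate and $w'>0$ near both ends of the interval.

(2) *A model that lowers a minimum.* Translate $m$ so that $m(0)>0$, and choose $r$ with $S\subset\{\|s\|<r\}$. Define five functions of $s$:

- $p_0=\|s\|^2$.
- $p_1\ge p_0$ is smooth, constant for $\|s\|\le r$, and equal to $p_0$ for $\|s\|\ge2r$.
- $p_2=p_1-\lambda m$, with $\lambda$ so large that $p_2\le-1$ on some ball $\|s\|\le r_0\le r$.
- $p_3=\|s\|^2-1+C\theta(\|s\|^2/r_0^2)$, with $C$ so large that $p_3\ge p_2$.
- $p_4=\|s\|^2-1$.

For $0\le t\le6$, put

$$A=\frac t{12}+p_0+\theta(t)(p_1-p_0)+\theta(t-1)(p_2-p_1)+\theta(t-4)(p_3-p_2)+\theta(t-5)(p_4-p_3).$$

On $[0,1]$ and $[4,5]$ we have $\partial_tA\ge1/12$. On $[5,6]$ we have $s^T\nabla_sA>0$ for $s\ne0$, and $\partial_tA=1/12$ at $s=0$. On $[1,4]$ we have $\partial_tA=1/12$ outside the support of $m$. So all critical points lie in $(1,4)\times S$, where

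$$A=t/12+\text{const}-\lambda\theta(t-1)m(s).\tag{5}$$

The difference $A-\|s\|^2$ is bounded, and it is independent of $s$ for $\|s\|\ge2r$. It equals $t/12$ near $t=0$ and $t/12-1$ near $t=6$. Thus it falls by $1/2$ in total.

(3) *Insertion.* For small $\kappa>0$ we construct a function $\Delta(z,s)$. Let $\Delta=w$ near the ends of the interval. Cut the rest into subintervals on each of which $w$ varies by less than $\kappa^2/2$.

On the middle third of each subinterval, let $\|s\|^2+\Delta$ be a constant plus $\kappa^2A(t,s/\kappa)$, where $t$ runs affinely over $[0,6]$. On the other thirds, let $\Delta$ be a function of $z$ with positive derivative, joined smoothly and equal to $w$ at the subdivision points. This is possible because the middle third supplies a fall of $\kappa^2/2$. Then $\Delta-w=O(\kappa^2)$, and $\Delta$ is independent of $s$ for $\|s\|\ge2r\kappa$.

Fix cutoffs $\rho_1(s),\rho(u)$, independent of $\kappa$, equal to $1$ near zero and supported in the chart. Replace $\varphi$ by

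$$w+\|s\|^2+Q_1(u)+\rho_1(s)\rho(u)(\Delta-w).$$

For small $\kappa$, the $u$-gradient is nonzero when $u\ne0$, because $\|\nabla Q_1\|$ is bounded below on the support of $\nabla\rho$. Likewise the $s$-gradient is nonzero when $\|s\|\ge2r\kappa$. At the remaining points the function is $\|s\|^2+\Delta$, whose critical points lie in the copies of (5).

After shifting $t$ and rescaling $s$, each copy gives a well with $\sigma=\kappa^2/12$ and $\Lambda=\kappa^2\lambda\theta$. Condition (W2) follows from the same estimate of the $u$-gradient. ∎

**Theorem 1:** Assume H 1 and H 2. Let $R'$ be connected and regular, let $k\ge1$, and suppose $\gamma$ divides $D_k\chi(R')$. Then Construction A gives a $k$-point reformulation of (1) over $R'$, and $F_f(y)$ uses only $f$ and $\nabla f$ at the called points. The points called at KKT points of $F_f$ are exactly the KKT points of (1). The two problems have the same optimal value, and their global minimizers correspond one to one.

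**Proof:** Step 1 is possible by Lemma 3, since $\gamma$ divides $\chi(R)$. The function $\varphi$ of Step 2 has total index $\chi(Y)=\chi(R')$ on $Y^\circ$, and $Z$ carries the same index. The remaining critical points therefore have index zero. In its coordinate balls, $Z$ lies in subspaces of codimension at least two, so $Y^\circ\setminus Z$ is connected. Lemma 4 now justifies Step 3.

It suffices to study $\tilde F_f$ for small $\|f\|$. Near $Y\setminus Y^\circ$ it equals $1+\varphi_Y$ and has no KKT point. Where the block cutoffs vary, the gradient of $\varphi$ is bounded away from zero, so (B1) excludes critical points there. Where a cutoff is identically $1$, (B3) applies.

In a well we examine (4). For $t\ge1$, its $t$-derivative is $\sigma-\Lambda\theta'(t-1)(m_0-m_f)$, which is nonzero for small $\|f\|$. For $t<1$, a critical point satisfies

$$\Lambda'(t)m_f(s)=\sigma,\qquad\Lambda(t)\nabla m_f(s)=0.$$

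The first equation gives $m_f(s)>0$ and $\Lambda'(t)\ne0$. Since $\Lambda\ge0$, it follows that $\Lambda(t)>0$. Hence $\nabla m_f(s)=0$, and the called point $s$ is a KKT point of (1).

There are no other critical points. Conversely, the basic block represents every KKT point of (1).

The blocks and wells are disjoint, so (a) holds. For (b), take a sequence in $Y$ whose KKT residuals tend to zero. A subsequence converges to a KKT point of $\tilde F_f$. Near that point the called tuple varies continuously, so the called points converge to KKT points of (1).

Finally, $\tilde F_f\to\varphi$ uniformly as $\|f\|\to0$. Its global minimizers therefore lie where it equals $G_f^*$ plus a sum of squares. With $T=\Pi(x-\nabla f(x))$, formula (2) gives

$$G_f^*(x)=f(x)+\nabla f(x)^T(T-x)+\tfrac12\|T-x\|^2\ge f(T)+\tfrac12(1-\|f\|)\|T-x\|^2.$$

It also gives $G_f^*\le f$ on $R$. So $G_f^*$ has the same minimum and minimizers as (1). ∎

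## THE NUMBER OF EVALUATIONS

We now prove that the divisibility condition is necessary. One further assumption is needed.

**H 3:** $d=n-|L_2|\ge2$.

Fix $k\ge1$ and an integer $q\ge2$ dividing every $\chi_i$. Let $\beta\ge0$ be smooth with support $[-1,1]$, with $\beta(0)=1$ and $\beta''(0)<0$, and with $0$ as its only critical point in $(-1,1)$. Put

$$m(s)=\sum_{i=1}^q\beta(s-3i),\qquad S=(1,3q+2).$$

**Lemma 5:** There is a smooth function $\varphi$, on the manifold of the equality constraints near $R$, all of whose KKT points lie in finitely many disjoint wells in $R^\circ$ with profile $m$.

**Proof:** Consider the function

$$\sigma t+\|u\|^2-\rho(u)\Lambda(t)m(s),\qquad u\in E^{d-2},$$

where $\rho$ is a radially nonincreasing cutoff equal to $1$ near $0$. Let $\Lambda\ge0$ vanish near $0$. For either sign $\sigma=\pm1$, we can choose $\Lambda$ so that $\Lambda'=\sigma$ at exactly one point of $[0,3]$. We arrange that this point lies in $(0,1)$ and that $\sigma\Lambda''>0$ there. For $\sigma=-1$, let $\Lambda$ first rise high enough to stay positive afterwards.

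This is a well with exactly $q$ critical points, at $s=3i$ and $u=0$. Each is nondegenerate of index $-\sigma$.

Glue $|\chi_i|/q$ such wells into $\varphi_R$ on disjoint closed cells of $R_i^\circ$, with signs chosen so that their indices sum to $\chi_i$. By H 3, the complement of these cells in $R_i^\circ$ is connected. Its critical set is compact and has index zero. Apply Lemma 4 with $\nu=1$ to this complement. ∎

We turn $\varphi$ into a finite family of objectives. Fix times $1<t_1<\dots<t_{k+1}<2$ and a large finite set $P\subset[3,3q]$. Let $\eta\in(0,1)$ be less than half the smallest gap in $P$.

A *configuration* $z$ chooses points $a_1^l<\dots<a_q^l$ of $P$ for every well and every *layer* $l=1,\dots,k$. Put $a_i^{k+1}=3i$. In each well, the $i$-th centre line is

$$c_i(t)=a_i^l+\theta\Big(\frac{t-t_l}{t_{l+1}-t_l}\Big)(a_i^{l+1}-a_i^l),\qquad t_l\le t\le t_{l+1},$$

continued as a constant before $t_1$ and after $t_{k+1}$. Replace the profile in that well by

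$$\tilde m(t,s)=\sum_{i=1}^q\beta\Big(\frac{s-c_i(t)}{\eta+(1-\eta)\theta(t-2)}\Big).$$

The summands have disjoint supports. Compose the resulting function with the smooth projection $\pi$ onto the manifold of the equality constraints, and cut it off away from $R$. After a common scaling, this gives smooth objectives $f^z$ with $\|f^z\|\le1$.

We locate their KKT points using (4). If $\Lambda(t)=0$, then $\Lambda'(t)=0$ and the $t$-derivative is $\sigma$. Otherwise a critical point needs $\partial_s\tilde m=0$. Where $\tilde m=0$, the $t$-derivative is again $\sigma$. On a centre line it is $\sigma-\Lambda'(t)$. By (W3), every KKT point of $f^z$ thus lies on a centre line, with $t<1$ and $u=0$.

A *segment of level $l$*, $1\le l\le k$, is a possible piece of a centre line over $[t_l,t_{l+1})$. It is specified by its well, its level and its two end positions. A segment of level $0$, called a *head*, is a possible piece over $(0,t_1)$. It is specified by its well and its position in layer $1$. We identify $z$ with its set of segments.

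Consider a call at $x$. Suppose $\pi x$ has coordinates $(t,s,u)$ in a well, and some segment of $z$ in that well passes within $\eta$ of $s$ at time $t$. That segment is unique, and we call it the *answer*. In all other cases the answer is "none". Three properties follow.

1. The point $x$ and the answer determine the germ of $f^z$ at $x$. This includes the times $t_l$, near which the centre lines are constant.
2. As a function of $z$, the indicator of a possible answer $e$ is $[e\in z]$. The indicator of "none" is $1-\sum_e[e\in z]$, summed over the possible answers at $x$.
3. There is $\varepsilon>0$ such that a call within $\varepsilon$ of a KKT point of $f^z$ is answered by a head.

**Lemma 6:** Suppose a $k$-point reformulation over $R'$ exists. Then there are integers $c(T)$ such that, for every configuration $z$,

$$\chi(R')=\sum_{T\subset z}c(T),\tag{6}$$

where $T$ ranges over sets of at most $k$ segments that contain a head.

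**Proof:** Let $\Omega$ be a small compact neighbourhood of $Y$ that is a finite union of cubes. Let $\Pi_Y$ be the projection onto $Y$, and put

$$V_z(y)=y-\Pi_Yy+\alpha\nabla F_{f^z}(\Pi_Yy).$$

There are finitely many configurations. By Lemma 1, for small $\alpha>0$ each $V_z$ is nonzero on $\partial\Omega$ and has degree $\chi(Y)=\chi(R')$. Since $y-\Pi_Yy$ is normal to $Y$, the norm $\|V_z(y)\|$ is at least $\alpha$ times the KKT residual at $\Pi_Yy$.

By property 1, the procedure at $\Pi_Yy$ is simulated by a decision tree of depth at most $k$ that branches on answers. Up to their action on configurations, there are finitely many such trees. Call a leaf *good* if a head occurs among its answers. By (b) and property 3, there is $\delta_0>0$ such that $\|V_z(y)\|_\infty\ge\delta_0$ whenever $z$ reaches a leaf that is not good.

For a tree $\tau$, let $\mathcal A_\tau$ be the set of families $(v_z)_z$ that are constant on its leaves and satisfy $\|v_z\|_\infty\ge\delta_0$ on the leaves that are not good. This is a finite union of closed polyhedra. The continuous map $y\mapsto(V_z(y))_z$ sends $\Omega$ into a bounded part of $\bigcup_\tau\mathcal A_\tau$.

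Intersect this union with a large cube and triangulate it finely, with each $\mathcal A_\tau$ a subcomplex. Simplicial approximation gives a triangulation of $\Omega$ and a nearby piecewise affine map $(V'_z)_z$ that sends each simplex into a single $\mathcal A_\tau$. Each $V'_z$ still has degree $\chi(R')$.

Compute these degrees by counting preimages of one generic point close to zero, with norm less than $\delta_0$. Each full-dimensional simplex contributes $0$ or $\pm1$. As a function of $z$, its contribution is constant on the leaves of its tree and is zero on those that are not good.

Thus $\chi(R')$ is an integer combination of indicators of good leaves. Expanding these indicators by property 2 gives (6). ∎

**Theorem 2:** Assume H 1-H 3, let $R'$ be connected and regular, and let $k\ge1$. A $k$-point reformulation of (1) over $R'$ exists if and only if

$$\gamma\ \text{ divides }\ \operatorname{lcm}(1,\dots,k)\,\chi(R').$$

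The condition remains necessary if only $C^\infty$ objectives are admitted.

**Proof:** Sufficiency is Theorem 1. For necessity, let $q\ge2$ divide all $\chi_i$, and consider (6).

A set $T$ of segments uses certain positions in each of the layers $1,\dots,k$ of each well. Replace each such position by its rank among those that $T$ uses in that layer, and call the result the *shape* of $T$. The number of shapes is bounded independently of $P$, because the wells were fixed before $P$.

For each shape, $c(T)$ modulo $q$ colours tuples of subsets of $P$ of prescribed sizes, with one subset for each well and layer. The product Ramsey theorem (Graham *et al.*, 1990) makes such a colouring constant after passing to subsets of any prescribed size, provided $P$ is large enough. Its bound does not depend on the colouring.

Apply the theorem once for each shape. If $P$ was chosen large enough, we obtain $q$ positions in each layer of each well on which $c(T)$ modulo $q$ depends only on the shape. Let $z$ be the configuration using these positions. Its segments are labelled by a well, a level and a line number in $\{1,\dots,q\}$.

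We now group the terms of (6). Given $T$, take the first well in which it has a head. Since $T$ has at most $k-1$ other segments, it misses one of the levels $1,\dots,k$ in that well. Let $l$ be the first missing level, and let $T'$ be the part of $T$ in that well with level less than $l$. Then $T'$ uses only layers $1,\dots,l$, and the rest of $T$ uses none of those layers in that well.

Suppose $T'$ involves $j$ line numbers, so that $1\le j\le k$. Replace them, preserving their order, by any other $j$ of the $q$ line numbers, and leave $T\setminus T'$ fixed. The selected well, the level $l$ and the shape are unchanged.

The terms of (6) are thereby partitioned into classes of size $\binom qj$, on each of which $c(T)$ is constant modulo $q$. Since $j\binom qj=q\binom{q-1}{j-1}$ and $j$ divides $D_k$, the number $q$ divides $D_k\binom qj$. Multiplying (6) by $D_k$ gives

$$D_k\chi(R')\equiv0\pmod q.$$

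If $\gamma\ge2$, take $q=\gamma$. If $\gamma=0$, every $q$ is allowed, so $\chi(R')=0$. If $\gamma=1$, there is nothing to prove. ∎

Define an *unconstrained reformulation* by taking $Y=E^N$ in Definition 1 and requiring each $F_f$ to be coercive with a bounded stationary set.

**Corollary 1:** Assume H 1-H 3. Consider reformulations over a convex regular set, or unconstrained reformulations. In both cases, the least number of calls is $1$ if $\gamma=1$, and is the largest prime power dividing $\gamma$ if $\gamma\ge2$. If $\gamma=0$, no finite number suffices.

**Proof:** A convex set has Euler characteristic $1$. A positive $\gamma$ divides $D_k$ exactly when every prime power dividing it is at most $k$. This settles the convex case.

For the unconstrained upper bound, take $R'$ to be a point and use $\varphi_Y=\|y\|^2$ in Construction A. Then $F_f=c(1+\|y\|^2)$ near the boundary of the cube, and this formula extends it to $E^N$.

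For the lower bound, the gradient of a coercive $C^1$ function with bounded stationary set has degree $1$ on every large ball (Amann, 1982), hence on every large cube. Use $V_z=\nabla F_{f^z}$ on such a cube in Lemma 6. The rest of the proof is unchanged. ∎

Corollary 1 gives the following values.

| Feasible set | $\gamma$ | Least number of calls |
|---|---|---|
| Sphere of even dimension $d\ge2$ | $2$ | $2$ |
| Sphere of odd dimension $d\ge3$ | $0$ | none suffices |
| $r$ unit vectors in $E^3$ | $2^r$ | $2^r$ |
| Orthogonal matrices of order at least $3$ | $0$ | none suffices |
| Disc with $r\ge3$ separated round holes | $r-1$ | largest prime power dividing $r-1$ |

In particular, when a sphere of dimension at least two is relaxed to a ball, no penalty that calls the objective at a single point satisfies Definition 1. This remains true whatever derivatives, multiplier estimates or auxiliary variables it uses.
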